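# Quantile Coresets for Probabilistic k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many datasets record what may happen rather than what has happened. Think of a provider who knows, for every customer, how likely a request is on a given day and where it may come from. Once the service stations are placed, the distance travelled in one day is a random variable. Its expectation gives the long-run bill, but it does not say how often a daily budget is exceeded. When requests are rare or occasionally come from far away, it need not even describe a typical day.

Lammersen, Schmidt and Sohler [19] introduced *coresets* for this setting. Their input is a set of independent probabilistic points, called nodes. Their coreset is a small weighted set of nodes with nearly the same expected k-median cost for every choice of centers. Independence plays no role in this guarantee, because an expected sum depends only on the marginals. What independence does determine is the *distribution* of the cost.

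In this paper, we ask whether a coreset can preserve this distribution for all center sets at once, and how large it has to be. We allow a factor $1+\varepsilon$ in the cost and an additive error $\delta$ in the probability. For metric spaces with $\kappa$ possible center locations, we show that

$$k\log\kappa\cdot\left(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta^2}\right)$$

nodes are sufficient and, in the worst case, necessary, up to factors polylogarithmic in $1/(\varepsilon\delta)$.

### 1.1 Related Work

**Clustering Uncertain Data.** Cormode and McGregor [10] defined the assigned and unassigned versions of probabilistic clustering, and coresets for the assigned k-median problem were constructed in [19]. The expected k-center cost was studied by Guha and Munagala [15], whose use of truncated distances we adopt, and later in [17, 14]. All these results concern expectations.

**Summaries of Distributions.** The work closest to ours deals with other queries. Abdullah, Daruki and Phillips [1] gave coresets for the distribution of a range count. Huang, Li, Phillips and Wang [18] gave coresets for the distribution of the directional width, and our definition is the k-median analogue of theirs. Buchin, Phillips and Tang [5] approximated the distribution of the location of a median.

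Löffler and Phillips [21] proposed to draw many realizations of the input and to summarize each one separately. For our problem, this takes $\mathcal O(k\log\kappa/\delta^2)$ realizations and about $k^2\log^2\kappa/(\varepsilon\delta)^2$ points in total. The result is no longer a set of independent nodes. We know of no better bound for the distribution of a k-median cost.

**Clustering Certain Data.** Sampling-based coresets for deterministic points were developed in [7, 13], among others. Cohen-Addad, Saulpic and Schwiegelshohn [9] obtained size $k\varepsilon^{-2}\log\kappa$ in finite metrics, up to factors polylogarithmic in $1/\varepsilon$, and a matching lower bound appears in [8]. To obtain a linear dependence on $k$, we subtract from the cost of a point the cost of a nearby center, as is done in this line of work (see also [3]).

### 1.2 Our Contribution

We give a polynomial-time construction of the size stated above, for assigned and for unassigned clustering (Theorem 12). The size is independent of the number of nodes, of the smallest probability and of the spread of the metric. No assumption on the tails is made. For $\delta\ge\sqrt\varepsilon$, preserving the whole distribution thus takes essentially as many nodes as preserving the cost of deterministic points.

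For smaller $\delta$, the term $1/(\varepsilon\delta^2)$ dominates, and it cannot be avoided by any data structure (Theorem 16). To see where it comes from, suppose that about $1/\varepsilon$ nodes are realized and that each costs 1 or 2. The total is then an integer small enough that a factor $1+\varepsilon$ does not blur it. Its standard deviation is about $\varepsilon^{-1/2}$. So the fraction of nodes of cost 1 must be known up to an error of about $\delta\sqrt\varepsilon$.

The main difficulty in the upper bound is that a probability is not a sum over nodes. The logarithm of the characteristic function is such a sum, a fact that has been used for stochastic optimization and for learning [20, 11]. A sample of our size does not, however, approximate this sum uniformly well. We show that, after one shift of the cost, the sampling error in a frequency band grows like $\sqrt{1+A}$ for a suitable quantity $A$. By an inequality of Esseen [12], the characteristic functions have average modulus $\mathcal O(1/\sqrt{1+A})$ in the same band. The two factors cancel.

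We also reduce the supports of the nodes in the unassigned case, show that no comparable compression exists in the assigned case, and give a one-pass streaming algorithm. We do not treat infinite sets of center locations.

## 2 Preliminaries

Let $(X,\mathrm D)$ be a metric space, let $\mathcal X\subseteq X$ be a set of $m$ points, and let $\mathcal C\subseteq X$ be a set of $\kappa\ge\max\{k,2\}$ center locations. All nonzero distances between these points lie in $[d_{\min},d_{\max}]$. The input is a set $V=\{v_1,\dots,v_n\}$ of nodes with independent realizations $X_i\in\mathcal X\cup\{\bot\}$. The value $\bot$ means that the node is not realized, and $\mathrm D(\bot,\cdot):=0$. We write $p_i:=\Pr[X_i\ne\bot]>0$, and $p_{\min}$ is the smallest nonzero value of $\Pr[X_i=x]$ with $x\in\mathcal X$. A *center set* is a set $C\subseteq\mathcal C$ of size $k$.

**Definition 1** (Random Cost)**.** *In the* unassigned *model, let $Y_i(C):=\mathrm D(X_i,C)$. In the* assigned *model, let $Y_i(C):=\mathrm D(X_i,c)$, where $c\in C$ minimizes $\mathbf E\,\mathrm D(X_i,c)$ and ties are broken by a fixed order on $\mathcal C$. The cost of $V$ is $S(C):=\sum_iY_i(C)$.*

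*If $U$ is a set of nodes with positive integer weights, then a node of weight $w$ stands for $w$ independent copies, and $S_U(C)$ is the cost of all copies.*

**Definition 2** (Quantile Coreset)**.** *Nonnegative random variables $S,S'$ are* $(\varepsilon,\delta)$-close *if, for all $t\ge0$,*

$$\Pr[S\le t]\le\Pr[S'\le(1+\varepsilon)t]+\delta\quad\text{and}\quad\Pr[S'\le t]\le\Pr[S\le(1+\varepsilon)t]+\delta .$$

*A weighted set $U$ of nodes over $\mathcal X$ is a* $(k,\varepsilon,\delta)$-quantile coreset *of $V$ if $S(C)$ and $S_U(C)$ are $(\varepsilon,\delta)$-close for every center set $C$. Its size is the number of its nodes, counted without weights.*

Throughout, $0<\varepsilon,\delta<1$, and $c_0$ is a sufficiently large absolute constant. The constants hidden in error estimates do not depend on $c_0$. We set

$$L:=\lceil\ln(c_0/(\varepsilon\delta))\rceil,\qquad \Xi:=128L/\varepsilon .$$

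We write $\|R\|_r:=(\mathbf E|R|^r)^{1/r}$ and often use that $|R|\le e\|R\|_r$ with probability at least $1-e^{-r}$.

**Lemma 3.** *Let $w_i$ be independent, with $w_i=1/\pi_i$ with probability $\pi_i$ and $w_i=0$ otherwise. Let $r\ge2$, and let $e_i$ be complex numbers with $|e_i|\le\beta\pi_i/r$ and $\sum_i|e_i|\le M$. Then $\|\sum_i(w_i-1)e_i\|_r=\mathcal O(\sqrt{\beta M}+\beta)$.*

*Proof.* By Bernstein's inequality [4], a sum of independent centered variables that are bounded by $b$ and have total variance $v$ has $r$-norm $\mathcal O(\sqrt{rv}+rb)$. Here $b\le\beta/r$ and $v\le\sum_i|e_i|^2/\pi_i\le\beta M/r$. □

For $\zeta>0$, let $h_\zeta(y):=\min\{1,\zeta^2y^2\}$. The next estimate goes back to Esseen. We include its short proof.

**Lemma 4** ([12])**.** *Let $\nu$ be a finite measure on $(0,1]$, and let $A:=\int h_\zeta\,d\nu$. Then*

$$\frac1\zeta\int_0^\zeta\exp\Big(-\int(1-\cos\xi y)\,d\nu(y)\Big)d\xi=\mathcal O\big((1+A)^{-1/2}\big).$$

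*Proof.* We may assume $A\ge1$. By Jensen's inequality for the probability measure $h_\zeta\,d\nu/A$, it suffices to bound, for each $y$, the average of $\exp(-A(1-\cos\xi y)/h_\zeta(y))$ over $\xi\in[0,\zeta]$. If $\zeta y\le1$, this function is at most $\exp(-A\xi^2/(3\zeta^2))$. Otherwise, we average the periodic function $\exp(-A(1-\cos v))$ over an interval of length at least 1. Both averages are $\mathcal O(A^{-1/2})$. □

## 3 Quantile Coreset for Metric k-Median

### 3.1 Coreset Construction

The construction has two steps: (i) attaching the nodes to a few anchors, and (ii) sampling nodes. Since very unlikely realizations can dominate the expected cost, the anchors are chosen with respect to truncated distances. For a scale $\theta>0$, let $\mathrm D_\theta:=\min\{\mathrm D/\theta,1\}$, which is again a metric, and let

$$\mathrm{cost}_\theta(C):=\sum_i\mathbf E\min\{Y_i(C)/\theta,1\}.$$

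We call $\theta$ *safe* if $\theta\le d_{\min}$ or if $\mathrm{cost}_\theta(C)\ge2L$ for every center set $C$.

**Definition 5** (Anchoring)**.** *Let $\Lambda\ge2L$ be an integer. A* $(K,\Lambda)$-anchoring *consists of a safe scale $\theta_0$, a set $\mathcal A\subseteq X$ of at most $K$ anchors, and maps $a_i:\mathcal X\to\mathcal A$ such that $\sum_is_i\le\Lambda$, where*

$$r_i:=\mathrm D(X_i,a_i(X_i)),\qquad s_i:=\mathbf E\min\{r_i/\theta_0,1\},$$

*and $r_i:=0$ if $X_i=\bot$. In the assigned model, every map $a_i$ has to be constant.*

Step (i) computes an anchoring, as described in Section 3.3. Let $\mu_{ia}:=\Pr[X_i\neq\bot,\ a_i(X_i)=a]$ and $W_a:=\sum_i\mu_{ia}$. We discard anchors with $W_a=0$.

Step (ii) uses the parameters

$$T:=c_0\Lambda^4\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta^2}\Big),\qquad q:=\lceil k\ln\kappa\rceil+3\Lambda,\qquad\ell:=\lceil\ln(c_0K\kappa)\rceil .$$

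Choose any probabilities $\pi_i$ such that $1/\pi_i$ is an integer and

$$\pi_i\ge\min\Big\{1,\ T\Big(qs_i+\ell\sum_a\mu_{ia}/W_a\Big)\Big\}.\tag{1}$$

Independently for each $i$, set $w_i:=1/\pi_i$ with probability $\pi_i$, and $w_i:=0$ otherwise. The coreset $U$ consists of the nodes $v_i$ with $w_i>0$, weighted by $w_i$.

Let $I:=\{i:\pi_i<1\}$. Sums with coefficients $w_i-1$ may be restricted to $I$. For $i\in I$, we have

$$s_i\le\frac{\pi_i}{Tq},\qquad\frac{\mu_{ia}}{W_a}\le\frac{\pi_i}{T\ell}.\tag{2}$$

Since $\Xi\Lambda\le64\Lambda^2/\varepsilon$, the two terms in the definition of $T$ give, respectively,

$$\Xi\Lambda\le\sqrt T\qquad\text{and}\qquad\gamma:=\sqrt{\Xi\Lambda/T}\le\frac{8\delta}{\Lambda\sqrt{c_0}}.\tag{3}$$

### 3.2 Correctness

For a center set $C$ and a scale $\theta$, let $Z_i:=\min\{Y_i(C)/\theta,1\}$ and $P:=\sum_iZ_i$. Let $P_U$ be the corresponding sum over all copies in $U$. We denote the characteristic functions of $P$ and $P_U$ by $\varphi$ and $\varphi_U$.

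#### From Characteristic Functions to Quantiles

**Lemma 6.** *Let $\theta_0$ be safe. For every center set $C$, there is a set $\Theta_C$ of at most $5/\delta$ scales $\theta\ge\theta_0$ with $\mathrm{cost}_\theta(C)\le2L$ such that the following holds. Let $U$ be any weighted set of nodes over $\mathcal X$. Suppose that, for all $C$ and all $\theta\in\Theta_C$, there is a real number $b$ with*

$$|b|\le\frac\varepsilon{16}\qquad\text{and}\qquad\int_0^\Xi\big|\varphi_U(\xi)e^{-\mathrm i\xi b}-\varphi(\xi)\big|\frac{d\xi}\xi\le\frac\delta8.\tag{4}$$

*Then $U$ is a $(k,\varepsilon,\delta)$-quantile coreset.*

*Proof.* Fix $C$, and let $F$ and $F_U$ be the distribution functions of $S(C)$ and $S_U(C)$. Let $\theta_C$ be the smallest $\theta\ge\theta_0$ with $\mathrm{cost}_\theta(C)\le2L$. Since $\theta_0$ is safe and $\mathrm{cost}_\theta(C)$ is continuous in $\theta$, one of two cases applies.

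* (a) $\mathrm{cost}_{\theta_C}(C)=2L$. At this scale, $\Pr[P<1]\le e\prod_i\mathbf Ee^{-Z_i}\le e^{1-L}$, because $e^{-z}\le1-z/2$ on $[0,1]$. So $F\le\delta/4$ on $[0,\theta_C)$.
* (b) $\theta_C\le d_{\min}$. Then $F$ and $F_U$ are constant on $[0,\theta_C)$.

For integers $0\le j\le4/\delta$, let $t_j:=\min\{t\ge\theta_C/2:F(t)\ge j\delta/4\}$. The set $\Theta_C$ consists of the scales $2t_j$.

Consider $\theta=2t_j$. Let $\Gamma$ be an independent centered Gaussian with standard deviation $\sigma:=\varepsilon/(64\sqrt L)$. By Fourier inversion, the distribution functions of $P+\Gamma$ and $P_U-b+\Gamma$ differ by at most

$$\frac1\pi\int_0^\infty|\varphi_Ue^{-\mathrm i\xi b}-\varphi|\,e^{-\sigma^2\xi^2/2}\frac{d\xi}\xi\le\frac\delta8+e^{-2L},$$

where we used (4) and $\sigma\Xi=2\sqrt L$. Moreover, $\Pr[\Gamma>\varepsilon/32]\le e^{-2L}$. Hence $\Pr[P\le x]\le\Pr[P_U\le x+\varepsilon/8]+\delta/4$ for all $x$, and likewise with $P$ and $P_U$ exchanged. For $x<1$, the events $P\le x$ and $S(C)\le x\theta$ coincide, and the same holds for $U$. Thus, for all $x\le t_j$,

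$$F(x)\le F_U(x+\varepsilon t_j/4)+\delta/4,\qquad F_U(x)\le F(x+\varepsilon t_j/4)+\delta/4.\tag{5}$$

We show $F(t)\le F_U((1+\varepsilon)t)+\delta$. If $t\ge t_0$, take the largest $j$ with $j\delta/4\le F(t)$. Then $t_j\le t$ and $F(t)\le F(t_j)+\delta/4$, so (5) with $x=t_j$ gives the claim. If $t<t_0$, the claim is trivial in case (a), and follows from (5) with $x=t_0$ in case (b).

For the other inequality, let $t':=(1+\varepsilon)t$, and take the smallest $j$ with $j\delta/4>F(t')$. If $j>4/\delta$, then $F(t')\ge1-\delta/4$ and we are done. Otherwise $t_j>t'$, and so $x:=t+\varepsilon t_j/4<t_j$. If $x\ge t_0$, then $F(x)<j\delta/4\le F(t')+\delta/4$. If $x<t_0$, then $F(x)\le F(t')+\delta/4$ by (a) or (b). Now (5) yields $F_U(t)\le F(t')+\delta/2$. □

#### Moving the Nodes to Their Anchors

We first collect the properties of the sample that do not refer to a center set. For $a\in\mathcal A$ and $c\in\mathcal C$, let

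$$u_i(a,c):=\frac{\Pr[X_i\ne\bot,\ a_i(X_i)=a,\ r_i\le\mathrm D(a,c)/2]}{W_a},\qquad\bar u(a,c):=\sum_{i\in I}u_i(a,c).$$

Note that $\sum_iu_i(a,c)\le1$.

**Claim 7.** *There is an event $\mathcal E$ of probability at least $0.98$ on which $\sum_iw_is_i\le100\Lambda$ and, for all $a,a'\in\mathcal A$ and $c,c'\in\mathcal C$,*

$$\Big|\sum_i(w_i-1)u_i(a,c)\Big|=\mathcal O\Big(\sqrt{\bar u(a,c)/T}+1/T\Big),\tag{6}$$

$$\Big|\sum_i(w_i-1)u_i(a,c)u_i(a',c')\Big|=\mathcal O(T^{-3/2}).\tag{7}$$

*Proof.* The first property fails with probability at most $0.01$ by Markov's inequality. Due to (2), Lemma 3 applies with $r=2\ell$. For (6), take $\beta=2/T$ and $M=\bar u(a,c)$. For (7), take $\beta=2/T^2$ and $M=1/T$. The probability that one of these bounds fails is at most $2(K\kappa)^2e^{-2\ell}\le0.01$. □

In Claim 8 and Lemmas 9 and 10, we fix $C$ and $\theta\in\Theta_C$. Thus $\sum_i\mathbf EZ_i\le\Lambda$. Let $c_a\in C$ be closest to the anchor $a$, and let $d_a:=\mathrm D_\theta(a,c_a)$. If $v_i$ is realized and $a=a_i(X_i)$, we set

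$$Z_i^\circ:=d_a,\qquad\widetilde Z_i:=\begin{cases}d_a&\text{if }r_i\le\mathrm D(a,c_a)/2,\\0&\text{otherwise.}\end{cases}$$

Both variables are 0 if $v_i$ is not realized.

**Claim 8.** *The following statements hold.*

1. *$\widetilde Z_i\le2Z_i$ and $\mathbf E|Z_i-\widetilde Z_i|\le5s_i$ for all $i$.*
2. *$\sum_aW_ad_a\le4\Lambda$.*
3. *$\mathbf EZ_i\le7\Lambda/T$ for all $i\in I$.*
4. *On $\mathcal E$, we have $\sum_iw_i\mathbf EZ_i=\mathcal O(\Lambda)$.*

*Proof.* We first show

$$\mathbf E|Z_i-Z_i^\circ|\le3s_i.\tag{8}$$

In the unassigned model, $|Z_i-Z_i^\circ|\le\min\{r_i/\theta,1\}$ by the triangle inequality, and $\theta\ge\theta_0$.

In the assigned model, let $a$ be the anchor of $v_i$ and let $c$ be its center. Put $d:=\mathrm D(a,c_a)$ and $d':=\mathrm D(a,c)\ge d$. If $v_i$ is realized, then $\mathrm D(X_i,c)-\mathrm D(X_i,c_a)$ is at least $d'-d-2r_i$ and at least $-d-d'$. This difference has nonpositive expectation by the choice of $c$, so

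$$p_i(d'-d)\le2\,\mathbf E\min\{r_i,d'\}.$$

It follows that $p_i(\min\{d',\theta\}-\min\{d,\theta\})\le2\,\mathbf E\min\{r_i,\theta\}$. For $d'\le\theta$, this is immediate. For $d'>\theta$, multiply by $\theta/d'$ and use $d\theta/d'\le\min\{d,\theta\}$. Since $|Y_i(C)-d'|\le r_i$ whenever $v_i$ is realized, we obtain (8).

If $\widetilde Z_i>0$, then $Y_i(C)\ge\mathrm D(a,c_a)-r_i\ge\mathrm D(a,c_a)/2$. If $\widetilde Z_i\neq Z_i^\circ$, then $Z^\circ_i\le2\min\{r_i/\theta,1\}$. Together with (8), this proves the first statement. The second follows from (8) and $\sum_aW_ad_a=\sum_i\mathbf EZ_i^\circ$. For the third, apply (2) to

$$\mathbf EZ_i\le3s_i+\sum_a\frac{\mu_{ia}}{W_a}W_ad_a .$$

Finally, $\sum_iw_i\mathbf EZ_i\le5\sum_iw_is_i+\sum_aW_ad_a\sum_iw_iu_i(a,c_a)$, and each inner sum is $\mathcal O(1)$ by (6). □

#### Bounding the Error at One Frequency

In the following, norms refer to the random weights, and $\mathbf E$ refers to the realizations of the nodes.

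**Lemma 9.** *Let $g:[0,\infty)\to\mathbb C$ be $\lambda$-Lipschitz with $g(0)=0$. Let $|g|\le G$, where $G$ is nondecreasing and $G(2y)\le4G(y)$. With $M:=\sum_{i\in I}\mathbf EG(Z_i)$, we have*

$$\Big\|\mathbf 1_{\mathcal E}\sum_i(w_i-1)\mathbf Eg(Z_i)\Big\|_q=\mathcal O\Big(\sqrt{\lambda\Lambda M/T}+\lambda\Lambda/T\Big).$$

*Proof.* Let $e_i:=\mathbf E[g(Z_i)-g(\widetilde Z_i)]$ for $i\in I$. By Claim 8 and (2), we have $|e_i|\le5\lambda\pi_i/(Tq)$ and $\sum_{i\in I}\mathbf E|g(\widetilde Z_i)|\le4M$. In particular, $\sum_i|e_i|\le5M$. So Lemma 3 gives the required bound for $\sum_i(w_i-1)e_i$.

The remaining part is

$$\sum_i(w_i-1)\mathbf Eg(\widetilde Z_i)=\sum_aW_ag(d_a)\sum_i(w_i-1)u_i(a,c_a).$$

We know that $\sum_aW_a|g(d_a)|\le4\lambda\Lambda$ and

$$\sum_aW_a|g(d_a)|\,\bar u(a,c_a)=\sum_{i\in I}\mathbf E|g(\widetilde Z_i)|\le4M .$$

On $\mathcal E$, the bound for this part follows from (6) and the Cauchy–Schwarz inequality. □

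Now we define the shift, which absorbs the sampling error in the mean of the small costs. With $\tau(y):=\min\{y,1/\Xi\}$, let

$$b:=\sum_i(w_i-1)\mathbf E\tau(Z_i).$$

For $0<\xi\le\Xi$, let $z_i:=\mathbf Ee^{\mathrm i\xi Z_i}-1$. By Claim 8 and (3),

$$|z_i|\le\Xi\,\mathbf EZ_i\le7/\sqrt T\le1/2\qquad\text{for }i\in I.\tag{9}$$

Since all nodes and copies are independent, we have $\varphi_U(\xi)e^{-\mathrm i\xi b}=\varphi(\xi)e^{\Delta(\xi)}$, where

$$\Delta(\xi):=\sum_{i\in I}(w_i-1)\big(\log(1+z_i)-\mathrm i\xi\,\mathbf E\tau(Z_i)\big).$$

Finally, let $A(\zeta):=\sum_{i\in I}\mathbf Eh_\zeta(Z_i)$ and $A_U(\zeta):=\sum_{i\in I}w_i\mathbf Eh_\zeta(Z_i)$.

**Lemma 10.** *For $0<\xi\le\zeta\le\Xi$, we have $\|\mathbf 1_{\mathcal E}\,\Delta(\xi)\|_q=\mathcal O\big(\gamma\sqrt{1+A(\zeta)}\big)$.*

*Proof.* We write $\log(1+z_i)=z_i-z_i^2/2+\mathcal O(|z_i|^3)$ and treat the three orders separately.

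The first-order part of $\Delta$ is $\sum_i(w_i-1)\mathbf Eg(Z_i)$ for the $2\zeta$-Lipschitz function $g(y):=e^{\mathrm i\xi y}-1-\mathrm i\xi\tau(y)$. For $y\le1/\Xi$, we have $|g(y)|\le\xi^2y^2/2\le h_\zeta(y)$. For $y>1/\Xi$, we have $\min\{1,\zeta y\}\ge\zeta/\Xi$, and therefore

$$|g(y)|\le3\min\{1,\zeta y\}\le3(\Xi/\zeta)\,h_\zeta(y).$$

Thus Lemma 9 applies with $G=3(\Xi/\zeta)h_\zeta$ and $\lambda M=6\Xi A(\zeta)$. It gives the bound $\mathcal O(\gamma\sqrt{A(\zeta)}+\gamma^2)$.

For the second order, let $\widetilde z_i:=\mathbf Ee^{\mathrm i\xi\widetilde Z_i}-1$ for $i\in I$. Then $|\widetilde z_i|\le14/\sqrt T$ and $|z_i-\widetilde z_i|\le5\Xi s_i$. By (3), this implies $|z_i^2-\widetilde z_i^{\,2}|\le105s_i/\Lambda$. Lemma 3 with $\beta=105/T$ and $M=105$ yields

$$\Big\|\sum_i(w_i-1)(z_i^2-\widetilde z_i^{\,2})\Big\|_q=\mathcal O(T^{-1/2}).$$

Furthermore,

$$\widetilde z_i=\sum_au_i(a,c_a)W_a(e^{\mathrm i\xi d_a}-1),\qquad\sum_aW_a|e^{\mathrm i\xi d_a}-1|\le4\Xi\Lambda\le4\sqrt T.$$

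Expanding the square and using (7), we get $|\sum_i(w_i-1)\widetilde z_i^{\,2}|=\mathcal O(T^{-1/2})$ on $\mathcal E$.

For the third order, (9) and Claim 8 show that, on $\mathcal E$,

$$\sum_{i\in I}(w_i+1)|z_i|^3\le\frac{49}T\cdot\mathcal O(\Xi\Lambda)=\mathcal O(T^{-1/2}).$$

The lemma follows since $T^{-1/2}\le\gamma\le1$. □

#### Summing over the Frequencies

**Lemma 11.** *With probability at least $0.97$, the event $\mathcal E$ occurs and (4) holds for all $C$ and all $\theta\in\Theta_C$, even with $\delta/16$ in place of $\delta/8$. In particular, $U$ is then a $(k,\varepsilon,\delta)$-quantile coreset.*

*Proof.* Consider the bands $[\zeta/2,\zeta]$ with $\zeta=2^{-j}\Xi$ and $0\le j<4\Lambda$. We write $\mathrm{avg}$ for the average over a band. For fixed $C$, $\theta$ and $\zeta$, consider the bounds

$$(\mathrm{avg}\,|\Delta|^q)^{1/q}=\mathcal O\big(\gamma\sqrt{1+A(\zeta)}\big),\qquad1+A_U(\zeta)\ge\frac{1+A(\zeta)}2,\qquad|b|\le\frac\varepsilon{16}.$$

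For each of them, the probability that $\mathcal E$ occurs and the bound fails is at most $e^{-q}$:

* The first follows from Lemma 10 and Fubini's theorem.
* The second follows from Lemma 9 with $g=G=h_\zeta$ and $\lambda=2\zeta$, where the error is $\mathcal O(\gamma\sqrt{1+A(\zeta)})$.
* The third follows from Lemma 9 with $g=\tau$ and $G(y)=y$, where the error is $\mathcal O(\Lambda/\sqrt T)=\mathcal O(\varepsilon/\sqrt{c_0})$.

The total failure probability is at most $\kappa^k(5/\delta)\cdot9\Lambda e^{-q}\le0.01$. From now on, assume that $\mathcal E$ and all these bounds hold.

We have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Also, $\sum_{i\in I}(w_i+1)|z_i|^2=\mathcal O(1)$ by (9), (3) and Claim 8. Hence

$$|\varphi_U(\xi)|=\mathcal O(1)\cdot\exp\Big(-\sum_{i\in I}w_i\mathbf E(1-\cos\xi Z_i)\Big),$$

and the same holds for $\varphi$ with unit weights. By Lemma 4, both $\mathrm{avg}\,|\varphi|$ and $\mathrm{avg}\,|\varphi_U|$ are $\mathcal O((1+A(\zeta))^{-1/2})$.

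Since $|e^\Delta-1|\le|\Delta|\max\{1,|e^\Delta|\}$, one band contributes at most $\mathrm{avg}\,(|\Delta|(|\varphi|+|\varphi_U|))$ to the integral in (4). By Hölder's inequality and $|\varphi|,|\varphi_U|\le1$, this is at most

$$(\mathrm{avg}\,|\Delta|^q)^{1/q}\Big((\mathrm{avg}\,|\varphi|)^{1-1/q}+(\mathrm{avg}\,|\varphi_U|)^{1-1/q}\Big)=\mathcal O\big(\gamma\,(1+A(\zeta))^{1/(2q)}\big)=\mathcal O(\gamma).$$

The last step uses $A(\zeta)\le\Xi\Lambda=e^{\mathcal O(\Lambda)}$. By (3), all bands together contribute $\mathcal O(\delta/\sqrt{c_0})$.

For $\xi\le2^{-4\Lambda}\Xi$, we use

$$|\varphi_Ue^{-\mathrm i\xi b}-\varphi|\le\xi\,(\mathbf EP_U+|b|+\mathbf EP)=\mathcal O(\xi\Lambda).$$

These frequencies contribute $\mathcal O(2^{-4\Lambda}\Xi\Lambda)=\mathcal O(\delta/c_0)$. For large $c_0$, the total is at most $\delta/16$. □

### 3.3 Size and Running Time

It remains to carry out Step (i). We use that the weighted metric k-median problem with a given set of center locations has a polynomial-time $\alpha$-approximation for a constant $\alpha$ [2]. We apply it to the metric $\mathrm D_\theta$.

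In the unassigned model, the clients are the points of $\mathcal X$, weighted by their total probability. In the assigned model, we follow [19] and use the earth mover distance induced by $\mathrm D_\theta$. There, the clients are the normalized distributions of the nodes, with weights $p_i$. In both models, we obtain $k$ anchors and maps $a_i$ whose truncated cost $f(\theta)$ is at most $\alpha\min_C\mathrm{cost}_\theta(C)$.

**Theorem 12.** *In both models, one can compute in polynomial time a subset $U\subseteq V$ with positive integer weights that, with probability at least $0.9$, is a $(k,\varepsilon,\delta)$-quantile coreset of size*

$$\mathcal O\Big(k\log\kappa\cdot\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta^2}\Big)\log^6\frac2{\varepsilon\delta}\Big).$$

*Proof.* Try $\theta=d_{\min},2d_{\min},4d_{\min},\dots$ until $f(\theta)\le2\alpha L$. This happens at the latest when $\theta\ge nd_{\max}$. If the first attempt succeeds, set $\theta_0:=d_{\min}$. Otherwise, set $\theta_0:=\theta/2$, which is safe because $f(\theta_0)>2\alpha L$. Halving the scale at most doubles a truncated cost. So the last solution gives a $(k,\lceil4\alpha L\rceil)$-anchoring.

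Take the smallest admissible $\pi_i$, which is at most twice the right-hand side of (1). The expected size of $U$ is then at most $2T(q\Lambda+\ell k)$. The theorem follows from Markov's inequality and Lemma 11. □

### 3.4 Approximating Probability Distributions

The coresets of [19] also have small supports. We can achieve this in the unassigned model, although we do not claim that our bound on the supports is optimal. The idea of averaging unbiased summaries that preserve masses and anchor costs exactly is also used by Hu, Huang, Li and Xu [16].

**Theorem 13.** *In the unassigned model, Theorem 12 remains true when every node of $U$ is replaced by a suitable node with $\mathcal O(k^2\log\kappa\cdot\varepsilon^{-2}\delta^{-2}L^5)$ possible locations.*

*Proof.* Condition on the event of Lemma 11. For $v_i\in U$, consider the polytope of all nonnegative measures on $\mathcal X$ that have the same values $\mu_{ia}$ and $s_i$ as $v_i$. Its vertices have total mass $p_i$ and at most $K+1$ support points. Write the distribution of $v_i$ as a convex combination of vertices. Draw $N:=\lceil c_0q\Lambda^4/(\varepsilon\delta)^2\rceil$ vertices independently from this combination, and replace the distribution by their average. Let $U'$ be the result.

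Fix $C$ and $\theta\in\Theta_C$. The value $\mathbf Ee^{\mathrm i\xi Z_i^\circ}$ is the same for all vertices, and for each vertex it is within $\xi s_i$ of $\mathbf Ee^{\mathrm i\xi Z_i}$. By Hoeffding's inequality, the characteristic function of $Z_i$ changes by $\mathcal O(\xi s_i\sqrt{q/N})$ in the $q$-norm.

A product of numbers of modulus at most 1 changes by at most the sum of the changes of its factors. Since $\sum_iw_is_i\le100\Lambda$, Minkowski's inequality gives

$$\Big\|\int_0^\Xi|\varphi_{U'}-\varphi_U|\frac{d\xi}\xi\Big\|_q=\mathcal O\big(\Xi\Lambda\sqrt{q/N}\big)=\mathcal O(\delta/\sqrt{c_0}).$$

So, with probability at least $0.99$, this integral is at most $\delta/16$ for all $C$ and $\theta\in\Theta_C$. Then Lemma 6 applies to $U'$. □

In the assigned model, two centers at almost the same expected distance can produce very different distributions. This rules out descriptions of size polylogarithmic in $m$, $\kappa$ and $1/p_{\min}$, which do exist for expectations [19].

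**Observation 14.** *Let $m\ge2$ be a power of two, $\kappa=m$, $k=2$, $\varepsilon\le1/5$ and $\delta\le1/4$. In the assigned model, a summary that determines all cost distributions up to $(\varepsilon,\delta)$-closeness needs $\Omega(m)$ bits, even for a single node with $p_{\min}\ge1/(2m)$.*

*Proof.* Take a Hadamard matrix whose columns are indexed by $\mathcal X$ and whose first row is constant. For every other row $h$, create a center $c_h$ with $\mathrm D(x,c_h)=3+h(x)$. Add a center $c^*$, and let all remaining distances be 3. All distances lie in $[2,4]$, so this is a metric.

For signs $\sigma_h$, realize the node at $x$ with probability $\frac1m\big(1+\frac1{2m}\sum_h\sigma_hh(x)\big)$. Its expected distance to $c_h$ is $3+\sigma_h/(2m)$. For $C=\{c^*,c_h\}$, the cost is always 3 if $\sigma_h=1$, and it is 2 with probability greater than $1/2$ otherwise. So the summary determines all $m-1$ signs. □

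## 4 Lower Bound

In our hard instances, every node has a single possible location, so the two models coincide. Let $H$ be a power of two and let $B\ge1$. The set $\mathcal X$ consists of $k$ groups, each made of $B$ blocks of $H$ points. We write $N:=kBH$.

Fix a Hadamard matrix of order $H$. A center chooses a group and, for each block of this group, a row of the matrix or its negative. It has distance 1 to the points where the chosen vectors equal $+1$, and we say that it *covers* them. All other distances are 2. This defines a metric with $k(2H)^B$ centers.

A greedy choice gives a family $\mathcal F$ of $2^{\Omega(N)}$ subsets of $\mathcal X$ of size $N/2$ whose pairwise symmetric differences have size at least $N/4$. The next claim is the usual discrepancy argument for Hadamard matrices.

**Claim 15.** *For distinct $Q,Q'\in\mathcal F$, some center set covers at least $N/(8\sqrt H)$ more points of $Q$ than of $Q'$.*

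*Proof.* Let $v:=\mathbf 1_Q-\mathbf 1_{Q'}$. If $v$ has $j$ nonzero entries in a block, then by Parseval's identity some signed row has inner product at least $\sqrt j\ge j/\sqrt H$ with this part of $v$. Concatenating these rows gives a sign vector $y$ with $\langle y,v\rangle\ge N/(4\sqrt H)$. It describes one center per group. Since the entries of $v$ sum to zero, the numbers of covered points differ by $\langle y,v\rangle/2$. □

**Theorem 16.** *Let $\varepsilon\le10^{-6}$, $\delta<1/2$ and $\kappa\ge(k/(\varepsilon\delta))^4$. There is a metric space with $\kappa$ center locations in which any summary that determines all cost distributions up to $(\varepsilon,\delta)$-closeness needs*

$$\Omega\Big(k\log\kappa\cdot\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta^2}\Big)\Big/\log\frac1{\varepsilon\delta}\Big)$$

*bits on some input. The same bound holds for the number of nodes of a quantile coreset $U\subseteq V$.*

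*Proof.* We will choose $H$ with $H=\Theta(\varepsilon^{-2}+\varepsilon^{-1}\delta^{-2})$ and $2H\le(\varepsilon\delta)^{-2}$. Set $B:=\lfloor\log(\kappa/k)/\log(2H)\rfloor\ge1$, and pad $\mathcal C$ with centers that cover nothing. It suffices to prove lower bounds of $\Omega(N)$.

The input for $Q\in\mathcal F$ has one node at each point of $Q$, realized with probability $p$. Suppose that two sets $Q\ne Q'$ have the same summary. Let $S,S'$ be their costs for the center set of Claim 15, with distribution functions $F,F'$. Then

$$F(t)\le F'((1+\varepsilon)^2t)+2\delta\qquad\text{for all }t\ge0.\tag{10}$$

*Case $\delta^2\ge\varepsilon$.* Let $p:=1$, and let $H$ be the largest power of two that is at most $(25\varepsilon)^{-2}$. Both costs are deterministic, with $S\le N$ and $S'-S>3\varepsilon N$. This contradicts (10) for $t=S$.

*Case $\delta^2<\varepsilon$.* Let $\lambda:=1/(50\varepsilon)$, let $H$ be the largest power of two that is at most $\lambda/(400\delta)^2$, and let $p:=2\lambda/N$. Since $\delta<10^{-3}$, we have $H\ge2\lambda$, and so $p\le1$.

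We can couple the costs as $S=S_0+R$ and $S'=S_0+2R$. Here, the binomial variable $R$ counts the realized nodes among the surplus covered ones, and $S_0$ is the independent cost of the rest. The mean $\beta$ of $R$ satisfies

$$\lambda\ge\beta\ge\frac{\lambda}{4\sqrt H}\ge100\delta\sqrt\lambda .$$

We have $\mathbf ES_0\le2\lambda$ and $\mathrm{Var}\,S_0\le4\lambda$. So $|S_0-\mathbf ES_0|\le4\sqrt\lambda$ with probability at least $3/4$. From $\mathbf ER^2\le\beta+\beta^2$, we get $\mathbf E[R\cdot\mathbf 1_{R\le2(1+\beta)}]\ge\beta/2$.

If $|S_0-\mathbf ES_0|\le4\sqrt\lambda$ and $R\le2(1+\beta)$, then the $R$ integers $t$ with $S\le t<S'$ lie in

$$J:=\big[\mathbf ES_0-4\sqrt\lambda,\ \mathbf ES_0+4\sqrt\lambda+4(1+\beta)\big].$$

Therefore, $\sum_{t\in J\cap\mathbb Z}(F(t)-F'(t))\ge3\beta/8$. The interval $J$ contains at most $13\sqrt\lambda+4\beta$ integers, all at most $14\lambda$. For one of them,

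$$F(t)-F'(t)\ge\frac{3\beta}{8(13\sqrt\lambda+4\beta)}\ge\frac{300\delta}{8(13+400\delta)}>2\delta .$$

But $(1+\varepsilon)^2t\le t+42\varepsilon\lambda<t+1$, and $S'$ is an integer. This contradicts (10).

Thus, all $2^{\Omega(N)}$ inputs need different summaries, which proves the bound on the number of bits.

For the second bound, note that $pN\ge2$ and $\Pr[S(C)\le4pN]\ge3/4$. So a coreset satisfies $\Pr[S_U(C)\le8pN]>1/4$. Every realized copy costs at least 1, so Chebyshev's inequality shows that the total weight of $U$ is at most $16N$. There are at most $(eN/s)^s(16eN/s)^s$ such weight vectors on $\mathcal X$ with at most $s\le N$ nonzero entries. This number is at least $|\mathcal F|$ only if $s=\Omega(N)$. □

## 5 The Streaming Algorithm

As in [19], the nodes now arrive in arbitrary order, each together with its distribution. We assume that $n$, $d_{\min}$ and $d_{\max}$ are known and that the current node fits into memory. Since (1) permits oversampling, it suffices to build the anchoring online. We use Meyerson's facility location rule [22], whose use for streaming k-median goes back to [6].

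We run one instance for each scale $\theta=2^jd_{\min}\le4nd_{\max}$. It turns nodes into weighted *demands*. In the unassigned model, $v_i$ yields a demand of weight $\Pr[X_i=x]$ at each possible location $x$. In the assigned model, it yields one demand of weight $p_i$, at the possible location $y_i$ that minimizes $\mathbf E\,\mathrm D_\theta(X_i,y_i)$.

The first demand becomes an anchor. A later demand of weight $\omega$ at $y$ becomes an anchor with probability $\min\{1,k\omega\,\mathrm D_\theta(y,\mathcal A)\}$. The demand is then attached permanently to its closest anchor. This defines the maps $a_i$ and, with $\theta_0=\theta$, the values $s_i$.

**Lemma 17.** *If $\mathrm{cost}_\theta(C)\le4L$ for some $C$, then $|\mathcal A|/k+\sum_is_i$ has expectation $\mathcal O(L+\log n)$.*

*Proof.* In the assigned model, averaging over the locations of $v_i$ gives $\mathbf E\,\mathrm D_\theta(X_i,y_i)\le2\,\mathbf E\,\mathrm D_\theta(X_i,c)$ for every $c$. Hence $p_i\mathrm D_\theta(y_i,c)\le3\,\mathbf E\,\mathrm D_\theta(X_i,c)$. So, in both models, the demands have cost at most $12L$ with respect to $C$, and $\sum_is_i$ exceeds their attachment cost by at most $8L$.

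Let $\Sigma$ be the expected sum of all opening probabilities. The expected number of anchors is at most $1+\Sigma$, and the expected attachment cost is at most $\Sigma/k$.

Group the demands by their closest center in $C$. Split each group into a ball of $\mathrm D_\theta$-radius $1/n$ and $\lceil\log_2n\rceil$ dyadic rings. In each part, the opening probabilities up to and including the first opening have expected sum at most 1. Afterwards, every demand $y$ of the part has an anchor within distance $3\mathrm D_\theta(y,C)+2/n$. The total weight is at most $n$, so

$$\Sigma\le k(\lceil\log_2n\rceil+1)+k(36L+2).\qquad\square$$

**Theorem 18.** *In both models, a $(k,\varepsilon,\delta)$-quantile coreset can be computed in one pass, with probability at least $0.9$, by storing*

$$k\log\kappa\cdot\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\delta^2}\Big)\cdot\mathrm{polylog}\Big(\frac{n\,d_{\max}}{\varepsilon\delta\,p_{\min}\,d_{\min}}\Big)$$

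*nodes and points.*

*Proof.* Let $\Lambda$ be a sufficiently large integer of order $L+\log n$, and let $K:=k\Lambda$. An instance is abandoned as soon as it has more than $K$ anchors or $\sum_is_i>\Lambda$. Otherwise, it samples the current node with the smallest probability admitted by (1), where $W_a$ is replaced by $W_a^{(i)}:=\sum_{j\le i}\mu_{ja}$. This replacement only increases $\pi_i$.

For each anchor, $\sum_i\mu_{ia}/W_a^{(i)}\le1+\ln(n/p_{\min})$. So an instance stores at most $2T(q\Lambda+\ell K(1+\ln(n/p_{\min})))$ nodes in expectation. Markov's inequality gives the space bound with probability $0.99$.

At the end, we output the sample of the surviving instance with the smallest scale. Let $\theta^*$ be the largest safe scale in our list. The last scale in the list is not safe. Hence $2\theta^*$ is in the list and is not safe, so $\mathrm{cost}_{\theta^*}(C)\le4L$ for some $C$. By Lemma 17, the instance $\theta^*$ survives with probability at least $0.99$.

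In that case, the selected scale is at most $\theta^*$ and hence safe, and its instance holds a $(K,\Lambda)$-anchoring. Neither this anchoring nor the selection depends on the sampling decisions. Therefore, Lemma 11 applies. □

## 6 Applications

A quantile coreset reduces chance-constrained clustering to an instance with few distinct nodes. Let $Q_\eta$ denote the $\eta$-quantile, where $\delta<\eta<1-\delta$. If $\widehat C$ minimizes $Q_\eta(S_U(C))$, then Definition 2 gives

$$Q_{\eta-\delta}(S(\widehat C))\le(1+\varepsilon)^2\min_CQ_{\eta+\delta}(S(C)).$$

The level $\eta$ can be chosen after the stream has ended. For Euclidean inputs with centers on a grid $\{1,\dots,g\}^d$, all upper bounds apply with $\log\kappa=d\log g$.

Close distributions can have very different means, so Definition 2 does not imply the guarantee of [19]. One sample can provide both.

**Observation 19.** *With a constant factor more nodes, the coreset of Theorem 12 also satisfies $|\mathbf ES_U(C)-\mathbf ES(C)|\le\varepsilon\,\mathbf ES(C)$ for every center set $C$.*

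*Proof.* Take a second set of anchors from an $\alpha$-approximation for the expected cost. For these anchors, let $s_i:=\mathbf Er_i/\min_C\mathbf ES(C)$, with $0/0:=0$, so that $\sum_is_i\le\alpha\le\Lambda$. Choose $\pi_i$ such that (1) holds for both sets of anchors.

Center sets of expected cost zero need no argument. For any other $C$, put $\theta:=\mathbf ES(C)$, $Z_i:=Y_i(C)/\theta$ and $d_a:=\mathrm D(a,C)/\theta$. The proofs of Claims 7 and 8 and of Lemma 9 remain valid without truncation. For $g(y)=G(y)=y$, they bound the relative error by $\mathcal O(\Lambda/\sqrt T)\le\varepsilon$, simultaneously for all $C$, with probability at least $0.97$. □
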